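\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Message and state cooperation without binning:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Permuter, Shamai and Somekh-Baruch gave a formula for the capacity region of a finite-alphabet memoryless multiple access channel with conferencing encoders, where each encoder knows one component of an i.i.d.\ state in advance and the decoder knows both. We give a short self-contained proof that uses no typical sets, no binning and no Markov lemma. The encoders draw their auxiliary sequences exactly from the target distribution, by a sampling method of Li and Anantharam, so the decoder faces an ordinary superposition code. The proof also shows that the statement in arXiv:1006.2022 needs a correction. The formula is the capacity region if Encoder 2 may open the conference with a state-independent message, charged to its link. If Encoder 1 must speak first, as in the original definition, the capacity region has two more inequalities, and a ternary example shows that it can be strictly smaller. One argument settles both cases.
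\end{abstract}

\section{Introduction}

Two transmitters that share a state-dependent channel, and see different parts of its state, can use a link between them in two ways. They can describe the state to each other, and they can pool parts of their messages. We study the best such use for a multiple access channel (MAC) with finite alphabets and i.i.d.\ states $(S_1,S_2)$. Encoder $j$ knows the sequence of the $S_j$ noncausally, the decoder knows both sequences, and the links have rates $C_{12}$ and $C_{21}$.

Without states the problem was solved by Willems \cite{Willems}, who reduced it to the MAC with a common message \cite{SW}. The problem with states is the subject of the main theorem of Permuter, Shamai and Somekh-Baruch \cite[Theorem 4]{PSS}. Their proof is the only one we know of. Its direct part arranges codewords in bins and superbins, and relies on covering, the joint typicality lemma and the Markov lemma. Its converse verifies a list of Markov chains, one of them by a graphical method.

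In this paper the common messages select the randomness with which the encoders \emph{sample} the auxiliary sequences. The samples have exactly the desired law, so there is no typicality to establish or to propagate. Apart from one elementary lemma, proved below, the direct part needs only Markov's inequality, the union bound and the law of large numbers. In the converse, one product formula gives all the Markov chains and one inequality gives all the rate bounds.

The theorem cannot be proved exactly as printed. In \cite[Definition 2]{PSS}, Encoder 1 speaks once and Encoder 2 replies once, and for that conference the formula is false in general (Section \ref{s_example}). One can keep either the formula or the definition, and we prove the resulting theorem in each case, for all channels and link rates in the setting above. Theorem \ref{t_main}(a) keeps the formula and lets Encoder 2 spend part of its link on a state-independent opening. Theorem \ref{t_main}(b) keeps the definition and adds two inequalities. The converse half of \cite[Theorem 4]{PSS} and the one-way result \cite[Theorem 1]{PSS} follow unchanged. All our statements about \cite{PSS} concern the arXiv version of June 2010; we have not compared it with the full journal text.

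The tools come from two lines of work. The first is coding by sampling. Lemma \ref{l_sample} is a weak finite form of the Poisson matching lemma of Li and Anantharam \cite{LA}, which builds on \cite{LE}. They use it to remove binning from the Wyner--Ziv and Gelfand--Pinsker theorems, and our encoders combine those two constructions. Interactive simulation of channels is studied in \cite{BR,YGA}, and general coding theorems for networks appear in \cite{LC,LL}. We invoke none of these theorems, but we compare a real run with an ideal one as in \cite{LL}. The decoding estimate is the random-coding union bound \cite{PPV}. The second line is interactive communication. Our auxiliary variables in the converse are those of \cite{PSS,Kaspi}, with the opening added, and we find their law by the rectangle property of protocols and the coordinate embedding used in \cite{BR}. We also retain the message splitting of \cite{Willems}, and the observation from \cite{PSS} that the decoder can replay the conference.

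Section \ref{s_one} shows how to share a sample over one link. Section \ref{s_two} states and proves the capacity theorem, and Section \ref{s_example} gives the example that separates the two conferences. The cardinality bounds are proved in the appendix.

\section{One-way cooperation: sharing a sample}\label{s_one}

We begin with the task performed on each link. A sender knows a distribution $p$ on a finite set $\mathcal A$, and a receiver knows a distribution $q$ on the same set. The sender is to draw from $p$ and let the receiver learn the outcome from an index in $\{1,\dots,L\}$.

They share an \emph{array} $(Z_{a,l})$, $a\in\mathcal A$, $1\le l\le L$, of independent exponential variables of mean one. The sender computes its \emph{sample} $A$ and \emph{index} $\Lambda$, and the receiver computes its \emph{guess} $\hat A$, by
\begin{equation}
(A,\Lambda)=\arg\min_{(a,l)}\frac{Z_{a,l}}{p(a)},\qquad
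\hat A=\arg\min_{a}\frac{Z_{a,\Lambda}}{q(a)}.
\end{equation}
Here $z/0=\infty$, and ties have probability zero.

\begin{lemma}[cf.\ \cite{LA}]\label{l_sample}
The sample $A$ has distribution $p$. If $p=q$, then $\hat A=A$. In general, whenever $p(a),q(a)>0$,
\begin{equation}
\Pr\{\hat A\ne A\mid A=a\}\le\frac{p(a)}{Lq(a)}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The ratios $Z_{a,l}/p(a)$ are independent exponential variables whose rates $p(a)$ add up to $L$. So their minimum $\tau$ has mean $1/L$ and is independent of $(A,\Lambda)$, which equals $(a,l)$ with probability $p(a)/L$. Condition on $(A,\Lambda,\tau)=(a,l,t)$. Then $Z_{a,l}=tp(a)$ and, by memorylessness, each other $Z_{b,l}$ is $tp(b)$ plus an exponential variable of mean one. The guess can be $b\neq a$ only if $Z_{b,l}\le tp(a)q(b)/q(a)$. Since $1-e^{-z}\le z$, this has probability at most $tp(a)q(b)/q(a)$. Sum over $b$ and average over $t$. The claim for $p=q$ is immediate.
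\end{IEEEproof}

\section{Two-way cooperation}\label{s_two}

All alphabets are finite and logarithms are binary. We write $S=(S_1,S_2)$, $X=(X_1,X_2)$ and $z^+=\max\{z,0\}$. Boldface denotes a sequence of length $n$, and $P$ with boldface arguments denotes the product distribution. The channel $P(y|x,s)$ is memoryless, and the states are i.i.d.\ with law $P(s_1,s_2)$. The messages $M_j$ are uniform on sets $\mathcal M_j$, and are independent of each other and of the states.

\begin{definition}\label{d_code}
A \emph{code} of blocklength $n$ consists of a conference $K=(K_0,K_1,K_2)$ and channel inputs,
\begin{gather*}
K_0=f_0(M_2),\qquad K_1=f_{12}(M_1,\mathbf S_1,K_0),\qquad K_2=f_{21}(M_2,\mathbf S_2,K_1),\\
\mathbf X_1=f_1(M_1,\mathbf S_1,K_0,K_2),\qquad \mathbf X_2=f_2(M_2,\mathbf S_2,K_1),
\end{gather*}
together with a decoder $g(\mathbf Y,\mathbf S)$. The conference alphabets obey $|\mathcal K_1|\le2^{nC_{12}}$ and $|\mathcal K_0||\mathcal K_2|\le2^{nC_{21}}$. We call $K_0$ the \emph{opening}. A code is \emph{without opening} if $K_0$ is constant.
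\end{definition}

The codes without opening are those of \cite[Definition 2]{PSS}. A pair $(R_1,R_2)$ of nonnegative rates is \emph{achievable} if there are codes with $\liminf\frac1n\log|\mathcal M_j|\ge R_j$ and $P_e^{(n)}=\Pr\{g(\mathbf Y,\mathbf S)\ne(M_1,M_2)\}\to0$. The \emph{capacity region} is the closure of the set of achievable pairs.

\begin{theorem}\label{t_main}
Let $C_{12},C_{21}\ge0$. For a distribution of the form
\begin{equation}\label{e_form}
P(s_1,s_2)P(u|s_1)P(v|s_2,u)P(x_1|s_1,u,v)P(x_2|s_2,u,v)P(y|x,s),
\end{equation}
put
\[
I_1=I(U;S_1|S_2),\qquad I_2=I(V;S_2|S_1,U),\qquad D_1=C_{12}-I_1,\qquad D_2=C_{21}-I_2.
\]

(a) When an opening is allowed, the capacity region is the set of nonnegative pairs that satisfy
\begin{align}
R_1&\le I(X_1;Y|X_2,S,U,V)+D_1,\label{e_1}\\
R_2&\le I(X_2;Y|X_1,S,U,V)+D_2,\label{e_2}\\
R_1+R_2&\le I(X;Y|S,U,V)+D_1+D_2,\label{e_3}\\
R_1+R_2&\le I(X;Y|S)\label{e_4}
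\end{align}
for some distribution \eqref{e_form} with $D_1,D_2\ge0$.

(b) For codes without opening, the capacity region has the same description with the two further inequalities
\begin{align}
R_2&\le I(X;Y|S,U),\label{e_5}\\
R_1+R_2&\le I(X;Y|S,U)+D_1.\label{e_6}
\end{align}
\end{theorem}

\begin{lemma}\label{l_card}
The two sets described in Theorem \ref{t_main} are closed. In (a) it suffices to take
\[
|\mathcal U|\le\min\{|\mathcal S||\mathcal X|,\,|\mathcal S||\mathcal Y|+1\}+4,\qquad
|\mathcal V|\le\min\{|\mathcal U||\mathcal S||\mathcal X|,\,|\mathcal U||\mathcal S||\mathcal Y|+1\}+3.
\]
In (b) the same holds with one more letter for $U$.
\end{lemma}

The region in (a) and its cardinality bounds are those given in \cite[Theorem 4 and its proof]{PSS}.\footnote{There, the mutual information in \eqref{e_3} is printed with $X_1$ also in the conditioning. This is a misprint, since both halves of the proof in \cite{PSS} use the expression above. The example of Section \ref{s_example} applies to either reading.} We first note two cases in which the opening makes no difference.

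\emph{Case 1: One-way cooperation, $C_{21}=0$.} No opening is possible, so (a) applies to the original codes. If moreover $S_2$ is constant, then $I_2=0$ and $I(U,V;S)=I(U;S)$. Absorbing $V$ into $U$ gives \cite[Theorem 1]{PSS}.

\emph{Case 2: $S_1$ is a function of $S_2$.} Replace $V$ by $(U,V)$ and $U$ by a constant. This preserves the form \eqref{e_form}, the values $I_1,I_2$ and the bounds \eqref{e_1}--\eqref{e_4}, and now \eqref{e_4} implies \eqref{e_5} and \eqref{e_6}. So the two regions agree. Constant states give the region of \cite{Willems}.

In the proof, $G$ denotes a subtuple of $(U,V,X_1,X_2)$. Since $G-(X,S)-Y$ is a Markov chain under \eqref{e_form}, the mutual informations displayed in \eqref{e_1}--\eqref{e_6} all have the form
\begin{equation}\label{e_J}
J_G=I(X;Y|S,G)=H(Y|S,G)-H(Y|X,S).
\end{equation}

\medskip
\emph{Proof of Theorem \ref{t_main}:} \textbf{Achievability part.}
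Fix a distribution and a rate pair as in (a) or (b), and let $r_j=(R_j-D_j)^+$. Conditional distributions given null events may be chosen arbitrarily. Fix $0<\theta<1$. Of a block of length $N$ we use only the first $n=\lfloor\theta N\rfloor$ positions, which provides all the slack we need.

\emph{Code construction:} Message $m_j$ consists of a common part $m_{j,a}$ of $\lfloor\theta n(R_j-r_j)\rfloor$ bits and a private part $m_{j,b}$ of $\lfloor\theta nr_j\rfloor$ bits. Let $w=(m_{1,a},m_{2,a})$. Let $c$ be the part of $w$ that Encoder 1 will know when it speaks: $c=w$ in (a), and $c=m_{1,a}$ in (b). Put $L_j=\lfloor2^{NI_j}\rfloor$ and draw, all independently,
\begin{itemize}
\item for each $c$, an array on $\mathcal U^n\times\{1,\dots,L_1\}$;
\item for each $w$, an array on $\mathcal V^n\times\{1,\dots,L_2\}$;
\item for $j=1,2$ and each $(w,m_{j,b},\mathbf s_j,\mathbf u,\mathbf v)$, a codeword with law $P(\mathbf x_j|\mathbf s_j,\mathbf u,\mathbf v)$.
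\end{itemize}

\emph{Encoders:} In (a), Encoder 2 opens with $m_{2,a}$. Then:
\begin{enumerate}
\item Encoder 1 samples $\mathbf U$ from the array of $c$ with $p=P(\mathbf u|\mathbf S_1)$, and sends $m_{1,a}$ and the index. Encoder 2 guesses $\mathbf U$ with $q=P(\mathbf u|\mathbf S_2)$.
\item Encoder 2 samples $\mathbf V$ from the array of $w$ with $p=P(\mathbf v|\mathbf S_2,\mathbf U)$, and sends the index, together with $m_{2,a}$ in (b). Encoder 1 guesses $\mathbf V$ with $q=P(\mathbf v|\mathbf S_1,\mathbf U)$.
\item Encoder $j$ transmits the codeword of $(w,m_{j,b},\mathbf S_j,\mathbf U,\mathbf V)$.
\end{enumerate}
Each encoder uses its guess in place of the sequence that the other one sampled. Since $R_j-r_j\le D_j$, Encoder $j$ sends at most $N(D_j+I_j)$ bits, as its link permits.

\emph{Decoder:} The \emph{ideal run} of a pair $m=(m_1,m_2)$ is the above procedure with each guess corrected as soon as it is made. Let $\mathbf X(m)$ be the resulting pair of codewords. The decoder knows $\mathbf S$, so it can compute every $\mathbf X(m)$. It outputs an $m$ that maximizes $P(\mathbf Y|\mathbf X(m),\mathbf S)$.

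\emph{Error analysis:} Let $m$ be sent. The real run coincides with the ideal run unless a guess in the ideal run is wrong. It therefore suffices to bound, in the ideal run, the probabilities of a wrong guess and of a decoding error. In that run, by Lemma \ref{l_sample}, the tuple $(\mathbf S,\mathbf U,\mathbf V,\mathbf X,\mathbf Y)$ is \emph{exactly} i.i.d.\ with law \eqref{e_form}.

By the same lemma, the two guesses are wrong with probabilities at most
\begin{equation}\label{e_guess}
\E\min\Big\{1,\frac{P(\mathbf U|\mathbf S_1)}{L_1P(\mathbf U|\mathbf S_2)}\Big\}
\qquad\text{and}\qquad
\E\min\Big\{1,\frac{P(\mathbf V|\mathbf S_2,\mathbf U)}{L_2P(\mathbf V|\mathbf S_1,\mathbf U)}\Big\}.
\end{equation}
Under \eqref{e_form} we have $I_1=H(U|S_2)-H(U|S_1)$ and $I_2=H(V|S_1,U)-H(V|S_2,U)$. By the law of large numbers, $\frac1n\log$ of the $j$th fraction tends in probability to $I_j-I_j/\theta$. So the $j$th bound tends to zero if $I_j>0$. If $I_j=0$, then $p=q$ almost surely and the guess is always right.

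Now sort the pairs $m'\ne m$ as follows. The fourth row occurs only in (b).
\[
\begin{array}{l|c|c}
\text{how $m'$ differs from $m$}&G&\rho_G\\\hline
\text{in $m_{1,b}$ only}&(U,V,X_2)&r_1\\
\text{in $m_{2,b}$ only}&(U,V,X_1)&r_2\\
\text{in both private parts, with }w'=w&(U,V)&r_1+r_2\\
w'\ne w\text{ but }c'=c&U&r_1+R_2\\
c'\ne c&\emptyset&R_1+R_2
\end{array}
\]
A row contains at most $2^{\theta n\rho_G}-1$ pairs. The hypotheses give $\rho_G\le J_G$ in every row that occurs; in the third row, if some $r_j$ is zero, use $J_{(U,V,X_j)}\le J_{(U,V)}$.

The ideal runs of $m$ and $m'$ produce the components in $G$ from the same arrays and codewords, and all other components from independent ones. Hence, given $(\mathbf S,\mathbf U,\mathbf V,\mathbf X,\mathbf Y)$, the competitor $\mathbf X(m')$ has law $P(\mathbf x|\mathbf S,\mathbf G)$, and its likelihood $P(\mathbf Y|\mathbf X(m'),\mathbf S)$ has mean $P(\mathbf Y|\mathbf S,\mathbf G)$. By Markov's inequality and the union bound, the probability that some $m'$ in the row has likelihood at least that of $m$ is at most
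\begin{equation}\label{e_dec}
\E\min\Big\{1,\,(2^{\theta n\rho_G}-1)\frac{P(\mathbf Y|\mathbf S,\mathbf G)}{P(\mathbf Y|\mathbf X,\mathbf S)}\Big\}.
\end{equation}
This is zero if $\rho_G=0$. Otherwise $\theta\rho_G<J_G$, and \eqref{e_dec} tends to zero because $\frac1n\log$ of the fraction tends in probability to $-J_G$.

Some realization of the arrays and codewords does at least as well as the average. Thus $\theta^2(R_1,R_2)$ is achievable, and we let $\theta\to1$.

\medskip
\textbf{Converse part.}
Take a code, and put $R_j=\frac1n\log|\mathcal M_j|$ and $\epsilon_n=\frac1n+(R_1+R_2)P_e^{(n)}$. Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and let $S,X,Y$ be the letters at time $Q$. Write $S_j^{i-1}$ and $S_{j,i+1}^n$ for the parts of $\mathbf S_j$ before and after time $i$. Define
\[
T=(Q,S_1^{Q-1},S_{2,Q+1}^n),\qquad U=(T,K_0,K_1),\qquad V=K_2.
\]

\emph{The distribution:} Let $B_1=(M_1,S_{1,Q+1}^n)$ and $B_2=(M_2,S_2^{Q-1})$. Past, present and future states are independent. So $T$ is independent of $S$, and $S,B_1,B_2$ are independent given $T$. Also, $(T,S_j,B_j)$ determines $(M_j,\mathbf S_j)$.

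Fix $(T,S)=(t,s)$. The event $\{K=k,X=x\}$ is the intersection of two events: Encoder 1, if fed $k_0,k_2$, produces $k_1,x_1$; and Encoder 2, if fed $k_1$, produces $k_0,k_2,x_2$. The first is a condition on $(t,s_1,B_1)$ and the second on $(t,s_2,B_2)$, so their probabilities multiply. Expanding each by the chain rule, in the order in which the outputs are produced, gives
\[
P(k,x|t,s)=\big[P(k_1|t,s_1,k_0)\,P(x_1|t,s_1,k)\big]\,
\big[P(k_0)\,P(k_2|t,s_2,k_0,k_1)\,P(x_2|t,s_2,k)\big].
\]
Here we used that $K_0$ depends on $M_2$ alone. Multiplying by $P(s)P(t)P(y|x,s)$ yields \eqref{e_form}, with $P(u|s_1)=P(t)P(k_0)P(k_1|t,s_1,k_0)$.

\emph{The links:} The opening is independent of $\mathbf S$. Also $I(K_0,K_1;\mathbf S_2|\mathbf S_1)=0$, because $(K_0,K_1)$ is a function of $(M_1,M_2,\mathbf S_1)$. Apply the chain rule forwards in time for $\mathbf S_1$ and backwards for $\mathbf S_2$, and drop conditioning:
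\begin{align*}
I(K_1;\mathbf S_1|\mathbf S_2,K_0)&=H(\mathbf S_1|\mathbf S_2)-H(\mathbf S_1|\mathbf S_2,K_0,K_1)
\ge nH(S_1|S_2)-nH(S_1|S_2,U)=nI_1,\\
I(K_2;\mathbf S_2|\mathbf S_1,K_0,K_1)&=H(\mathbf S_2|\mathbf S_1)-H(\mathbf S_2|\mathbf S_1,K)
\ge nH(S_2|S_1)-nH(S_2|S_1,U,V)\ge nI_2.
\end{align*}
Subtracting these from the sizes of the links gives
\begin{equation}\label{e_links}
H(K_1|\mathbf S,K_0)\le nD_1,\qquad H(K_0)+H(K_2|\mathbf S,K_0,K_1)\le nD_2.
\end{equation}
In particular, $D_1,D_2\ge0$.

\emph{The rates:} Let $F$ be a function of $(M_1,M_2,\mathbf S)$ such that $(F,\mathbf S,Q)$ determines $G$. Then $H(\mathbf Y|\mathbf S,F)\le nH(Y|S,G)$, while $H(\mathbf Y|M_1,M_2,\mathbf S)=nH(Y|X,S)$. By Fano's inequality and \eqref{e_J},
\begin{align}
n(R_1+R_2)&=H(F|\mathbf S)+H(M_1,M_2|\mathbf S,F)\nonumber\\
&\le H(F|\mathbf S)+I(M_1,M_2;\mathbf Y|\mathbf S,F)+n\epsilon_n
\le H(F|\mathbf S)+nJ_G+n\epsilon_n.\label{e_fano}
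\end{align}
Make the following choices, the last two only when $K_0$ is constant. The third column follows from the chain rule, Definition \ref{d_code} and \eqref{e_links}.
\[
\begin{array}{c|c|c|c}
F&G&\text{bound on }\frac1nH(F|\mathbf S)&\text{result, up to }\epsilon_n\\\hline
(M_2,K)&(U,V,X_2)&R_2+D_1&\eqref{e_1}\\
(M_1,K)&(U,V,X_1)&R_1+D_2&\eqref{e_2}\\
K&(U,V)&D_1+D_2&\eqref{e_3}\\
\emptyset&\emptyset&0&\eqref{e_4}\\\hline
(M_1,K_1)&U&R_1&\eqref{e_5}\\
K_1&U&D_1&\eqref{e_6}
\end{array}
\]
So $((R_1-\epsilon_n)^+,(R_2-\epsilon_n)^+)$ lies in the stated set. If $P_e^{(n)}\to0$, the fourth row shows that the rates are bounded, and hence $\epsilon_n\to0$. The set is closed by Lemma \ref{l_card}, and lowering a rate keeps a pair in it. It therefore contains the capacity region. \hfill$\blacksquare$

\section{Example and comparison of the two conferences}\label{s_example}

Let $S_2$ and $X_1$ have one-letter alphabets, so that Encoder 1 acts only as a helper. Let $S=S_1$ be uniform on $\{0,1,2\}$, and let $X_2$ and $Y$ take values in the same set. The state marks one input as defective. If $X_2\ne S$, then $Y=X_2$. If $X_2=S$, then $Y$ is uniform on the two letters other than $S$.

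\begin{theorem}\label{t_example}
For this channel with $C_{12}=\log\frac32$ and $C_{21}=1$, the pair $(0,1)$ lies in the region of Theorem \ref{t_main}(a), but not in the capacity region for codes without opening.
\end{theorem}

\begin{IEEEproof}
Let $U=X_2$ be uniform on the two letters other than $S$, and let $V$ be constant. Then $D_1=0$, $D_2=1$ and $I(X;Y|S)=1$, so $(0,1)$ satisfies \eqref{e_1}--\eqref{e_4}.

Suppose that $(0,1)$ also lies in the region of (b). Then some distribution \eqref{e_form} has $I(U;S)\le\log\frac32$ and $I(X_2;Y|S,U)\ge1$. These inequalities imply
\begin{equation}\label{e_two}
H(S|U)\ge1\qquad\text{and}\qquad H(X_2|U)\ge1.
\end{equation}
Since $Y\ne S$ always,
\[
1\le I(X_2;Y|S,U)=H(Y|S,U)-\Pr\{X_2=S\}\le1-\Pr\{X_2=S\},
\]
so $X_2\ne S$ almost surely. As $S_2$ is constant, \eqref{e_form} makes $X_2$ and $S$ independent given $U=u$. Their conditional supports are therefore disjoint subsets of $\{0,1,2\}$. One support has a single letter and the other has at most two, so $H(S|U)+H(X_2|U)\le1$. This contradicts \eqref{e_two}.
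\end{IEEEproof}

The example can also be checked without our converse. When there is no opening, the link $C_{21}$ is useless here, because it reaches Encoder 1 after that encoder's only action. What remains is a single-user channel with a rate-limited state description. Its capacity is $\max I(X_2;Y|S,U)$ over $S-U-X_2$ with $I(U;S)\le C_{12}$; see \cite{RSS} or \cite[Section II, Case 1]{PSS}. The argument above shows that this maximum is less than one.

The gap in \cite{PSS} is in the last estimate of the two-way error analysis, which treats every wrong pair of common messages as producing a new sequence $\mathbf U$. If only $m_{2,a}$ is wrong, then $\mathbf U$ is unchanged. This is the fourth row of the table in our achievability proof, and it is the source of \eqref{e_5} and \eqref{e_6}. An opening removes that row by letting the description of the state depend on $m_{2,a}$. A helper's gain from knowing the message has also been observed in a causal setting \cite{LW}.

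\appendix

\emph{Proof of Lemma \ref{l_card}:} This is the usual support argument. If $d$ linear equations cut out a nonempty bounded set of nonnegative vectors, then an affine function attains its maximum on that set at a vertex, and a vertex has at most $d$ nonzero entries.

Multiply \eqref{e_form} by weights $\lambda(u)\ge0$ on the support of $U$. Require that $P(s,x)$ be unchanged, or alternatively that $P(s,y)$ and $H(Y|X,S)$ be unchanged. This takes $|\mathcal S||\mathcal X|$ or $|\mathcal S||\mathcal Y|+1$ linear equations. Either choice preserves $P(s)$, $H(Y|X,S)$ and $J_\emptyset$. Since $P(s)$ is preserved, $\lambda(u)P(u|s_1)$ is again a conditional distribution, so the form \eqref{e_form} persists. The remaining quantities are $I_1$, $I_2$ and the $J_G$ with $G\ne\emptyset$. There are five of them in (a) and six in (b), and all are affine in $\lambda$. Maximize $J_{(U,V)}$ while holding the others fixed. As $\lambda\equiv1$ is feasible, no rate pair is lost, and the bound on $|\mathcal U|$ follows.

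Next use weights $\lambda(u,v)$ on the support of $(U,V)$. Preserve $P(u,s,x)$, or alternatively $P(u,s,y)$ and $H(Y|X,S)$. Then $\lambda(u,v)P(v|s_2,u)$ is a conditional distribution, and $I_1$, $J_\emptyset$ and $J_U$ are unchanged. The four remaining quantities are affine in $\lambda$. Maximizing $J_{(U,V)}$ with the other three fixed gives the bound on $|\mathcal V|$.

With these alphabets, the distributions \eqref{e_form} with $D_1,D_2\ge0$ form a compact set on which all the bounds are continuous. Hence both regions are closed. \hfill$\blacksquare$

\end{document}
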